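# Cluster Stability Selection with the Lasso and Many Equally Noisy Gaussian Proxies: A Cube-Root Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

Cluster stability selection (Faletto and Bien, 2022) combines noisy proxies for a latent variable by weighting each one by how often the lasso selects it on half-samples. We determine how accurate this can be. We work in their Gaussian model with $n$ observations and $q=n^{\gamma+o(1)}$ proxies of equal, fixed noise variance, where $\gamma>1/2$. The penalty is deterministic, dominates $\sqrt{\log n/m}$ on subsamples of size $m$, and is small enough for the proxies to enter.

However many half-samples are drawn, the weighted average is no more accurate than a plain average of $O((nq\log^2 n)^{1/3})$ proxies, and we find the exact constant. We also find the best accuracy attainable by any weighting of the features selected at least once. Matching the optimal average takes $q^2/n$ half-samples, up to a factor $n^{o(1)}$. With subsamples of size $n/\log^3 n$, about the square root of that number suffices, and the original weights become asymptotically optimal.

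Finally, ordinary stability selection with a threshold in $(1/2,1)$ keeps a proxy when $\gamma<1$ and keeps none when $\gamma>1$, with probability tending to one. In both cases, each proxy's selection probability tends to zero.

## 1 Introduction

*Stability selection* (Meinshausen and Bühlmann, 2010) fits a method such as the lasso (Tibshirani, 1996) to many random halves of the data and keeps the features that collect enough votes. It has a known weakness. Several noisy copies, or *proxies*, of one important latent variable may share their votes, so that none is kept (Shah and Samworth, 2013b).

*Cluster stability selection* (Faletto and Bien, 2022) pools the votes of a cluster and replaces the cluster by an average of its members. Its most distinctive version weights each member by its vote count. These *frequency weights* can discard irrelevant members, and Faletto and Bien suggest, with support from simulations, that they may come close to the optimal weights. We ask how close they can come, and how much better any use of the same votes can do.

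We study the case that ought to be easiest. All $q$ proxies are equally noisy, so their optimal weights are equal, and so are their expected vote counts. However, the half-samples all come from one data set. A proxy whose noise happens to align with the residual has an advantage on most of them, and further subsampling does not remove it. We measure the damage by the *effective number of proxies*: the number that a plain average would need to be equally accurate.

**Example 1.** Take $q=n$ in the Gaussian model of Section 2. Our results give the following effective numbers. All entries hold up to factors $n^{o(1)}$.

| Weights | Subsamples | Effective number |
|---|---|---|
| Optimal | none | $n$ |
| Frequency | a fixed number of halves | $n^{1/2}$ |
| Frequency | $n^{1/6}$ or more halves | $n^{2/3}$ |
| Best weights on the selected features | $n^{1/4}$ halves | $n^{3/4}$ |
| Best weights on the selected features | $n$ halves, which is also necessary | $n$ |
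| Frequency | $n^{1/2}$ subsamples of size $n/\log^3 n$ | $n$ |

Excess prediction risk is asymptotically proportional to the reciprocal of the last column. So frequency weights on halves cannot beat the rate $n^{-2/3}$, while the optimal weights have rate $n^{-1}$.

We now describe the closest earlier work. Faletto and Bien (2022, Theorem 1 and Corollary 2) analyze two proxies whose noise variance tends to zero, and bound their *expected* selection proportions. Their Proposition 10 identifies the optimal weights, but they do not analyze the risk of frequency weights. Pooled votes appear in Alexander and Lange (2011), and averaging of correlated features in Park et al. (2007) and Bühlmann et al. (2013). Later remedies for vote splitting use subspaces (Zhang et al., 2025) or decorrelation (Nouraie et al., 2025). Beinrucker et al. (2016) propose smaller subsamples, and Sun and Melikechi (2026) show that these are needed for uniform reproducibility guarantees.

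Bühlmann and Yu (2002) observed that subsampling turns a hard threshold on one statistic into a normal distribution function, and our Theorem 1 has that shape. For dimension proportional to $n$, Obuchi and Kabashima (2019) and Takahashi and Kabashima (2020) approximate selection proportions by methods of statistical physics, and Koriyama et al. (2024) derive the risk of subsample ensembles. Our design has a diverging eigenvalue, and we need small *relative* errors for polynomially small selection proportions. To our knowledge, earlier results do not cover this case.

We borrow the device of deleting one feature at a time from El Karoui et al. (2013) and Javanmard and Montanari (2018). The cube root ultimately comes from the classical joint tail of two normal variables with correlation $1/2$; see Ledford and Tawn (1996).

Our contributions, all under Assumption 1 below, are as follows.

- In Section 3 we find the selection proportions of all proxies simultaneously, conditional on the data (Theorem 1). It follows that stability selection loses the proxies at $q=n^{1+o(1)}$ (Corollary 2).
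- In Section 4.1 we prove the cube-root limit for frequency weights, with its constant and its dependence on the number of half-samples (Theorem 3).
- In Section 4.2 we prove a risk lower bound for every weighting of the selected features, and give a rule that attains it (Theorem 4).
- In Section 4.3 we show that slightly smaller subsamples remove the loss (Proposition 5).

Section 2 fixes the model and notation. All proofs are in the appendices.

## 2 Cluster Stability Selection

We use the errors-in-variables model of Faletto and Bien, with equal noise levels:

$$
X_j=Z+\sigma\xi_j\quad(j\le q),\qquad y=\beta_Z Z+\sum_{j=q+1}^p\beta_jX_j+\epsilon. \tag{1}
$$

Here $Z,\xi_1,\dots,\xi_q,X_{q+1},\dots,X_p$ and $\epsilon/\sigma_\epsilon$ are independent $\mathcal N(0,I_n)$ vectors, which we call the *base vectors*. A feature $j>q$ with $\beta_j=0$ is a *noise feature*. Put $\omega=\sqrt{1+\sigma^2}$.

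For $A\subset[n]$ of size $m$, let $\langle u,v\rangle_A=m^{-1}\sum_{i\in A}u_iv_i$, with norm $\|\cdot\|_A$. Let $\hat S(A)$ be the support of the minimizer of

$$
\frac12\Big\|y-\sum_j b_jX_j\Big\|_A^2+\lambda\sum_j\|X_j\|_A|b_j|. \tag{2}
$$

This is the standardized lasso used by Faletto and Bien, with their penalty equal to $\lambda/\sqrt m$. The minimizer is almost surely unique (Tibshirani, 2013). Except in Section 4.3, $n$ is even and $m=n/2$.

**Assumption 1.** As $n\to\infty$:

- (a) $\sigma,\sigma_\epsilon,\beta_Z>0$ are fixed, and the nonzero $\beta_j$ form a fixed finite list.
- (b) $q=n^{\gamma+o(1)}$ for a fixed $\gamma>1/2$, and $p=n^{O(1)}$.
- (c) $\lambda=\lambda_n$ is deterministic, $\lambda\sqrt{m/\log n}\to\infty$, and $\limsup\lambda<\beta_Z/\omega$.

The value $\beta_Z/\omega$ is the penalty at which the proxies enter the population lasso path.

Draw independent uniform half-samples $A_1,\dots,A_B$, where $B=B_n\ge1$ is deterministic. Let $V_j$ count how many of the $2B$ sets $\hat S(A_\ell),\hat S(A_\ell^c)$ contain $j$. Stability selection keeps $j$ if $\hat\Pi_B(j)=V_j/(2B)$ is at least a threshold $\tau$. Using all half-samples gives instead

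$$
\pi_j=\mathbb P\{j\in\hat S(A)\mid X,y\},
$$

with $A$ uniform. We call this the case $B=\infty$.

The cluster supplied to the method is $C=[q]\cup C_0$, where $C_0$ consists of $q_0\ge0$ noise features. Weights $w\in\mathbb R^C$ define the representative $\sum_{j\in C}w_jX_j$. Frequency weights are proportional to $V_j$, or to $\pi_j$ when $B=\infty$.

**Definition (Effective number of proxies).** With the convention $0/0=0$, let

$$
q_{\rm eff}(w)=\frac{\big(\sum_{j\le q}w_j\big)^2}{\sum_{j\le q}w_j^2+\sigma^{-2}\sum_{j\in C_0}w_j^2}.
$$

After rescaling, the representative is $Z$ plus independent noise of variance $\sigma^2/q_{\rm eff}(w)$. Suppose that we regress $y$ on it by least squares, using $n$ fresh observations. The prediction risk of a Gaussian regression on one variable is $(n-1)/(n-2)$ times the conditional variance of the response. Our risk therefore exceeds that of regressing on $Z$ itself by exactly

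$$
\frac{n-1}{n-2}\cdot\frac{\beta_Z^2\sigma^2}{\sigma^2+q_{\rm eff}(w)}. \tag{3}
$$

Thus an upper bound on $q_{\rm eff}$ is a lower bound on risk. Always $q_{\rm eff}\le q$, with equality for equal weights on the proxies alone.

Our results involve the deterministic quantities

$$
\nu^2=\sigma_\epsilon^2+\sum_{j>q}\min(\beta_j^2,\lambda^2)+\frac{\lambda^2\sigma^2(\sigma^2+1/2)}{\omega^2},
$$

$$
k=\frac{\sigma(\beta_Z-\lambda\omega)}{\nu}\sqrt{(2\gamma-1)\,m\log n},\qquad \theta=\frac kq,\qquad t=\bar\Phi^{-1}(\theta). \tag{4}
$$

Here $\Phi$ is the standard normal distribution function, $\phi$ is its density, and $\bar\Phi=1-\Phi$. Note that $\theta=n^{1/2-\gamma+o(1)}$ and $t^2\sim(2\gamma-1)\log n$. Throughout, $G$ is a standard normal variable.

## 3 Theory

### 3.1 Equally Good Proxies Receive Very Unequal Votes

**Theorem 1.** Let Assumption 1 hold.

(i) For a subsample $A$ chosen independently of the data, $|\hat S(A)\cap[q]|/k\to1$ in $L^1$. In particular, each proxy has selection probability $(1+o(1))\theta$.

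(ii) There are random variables $G_1,\dots,G_q$, conditionally i.i.d. given a random vector $h$, such that

$$
\mathbb P(G_1>x\mid h)=(1+o_P(1))\bar\Phi(x)\quad\text{uniformly in }x\le\log n,
$$

and

$$
\max_{j\le q}\Big|\Phi^{-1}(\pi_j)-\big(G_j-\sqrt2\,t\big)\Big|=o_P(1/t). \tag{5}
$$

Moreover, $\pi_j=(1+o_P(1))\Phi(G_j-\sqrt2\,t)$ uniformly in $j\le q$.

*Proof.* See Appendix A. ∎

The variable $G_j$, defined in (8), measures how well the noise in proxy $j$ happens to fit the full sample. Although every $\pi_j$ has mean about $\theta$, a typical one is only $\theta^{2+o(1)}$. Almost all votes go to a vanishing fraction of the proxies.

### 3.2 Stability Selection Survives Until There Are About $n$ Proxies

**Corollary 2.** Let Assumption 1 hold.

(i) Fix $\tau\in(0,1)$, put $z=\Phi^{-1}(\tau)$, and let $K_\tau=\#\{j\le q:\pi_j\ge\tau\}$. Define

$$
\mu_n=\sqrt\pi\,t\,\frac{k^2}{q}\exp\Big(-\sqrt2\,tz-\frac{z^2}2\Big)=n^{1-\gamma+o(1)}.
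$$

If $\mu_n\to\mu<\infty$, then $K_\tau$ converges in law to $\mathrm{Poisson}(\mu)$. If $\mu_n\to\infty$, then $K_\tau/\mu_n\to1$ in probability.

(ii) Fix $\tau\in(1/2,1)$. For every sequence $B$, the probability that stability selection keeps a proxy tends to $1$ if $\gamma<1$, and to $0$ if $\gamma>1$. In either case it keeps every feature $j>q$ with $|\beta_j|>\limsup\lambda$, with probability tending to $1$.

*Proof.* See Appendix C.1. ∎

For $\gamma>1$, the failure described by Faletto and Bien therefore occurs at every fixed noise level, however large $\beta_Z$ is. For $1/2<\gamma<1$, expected selection proportions are misleading. They tend to zero, and yet $n^{1-\gamma+o(1)}$ proxies have $\pi_j\ge\tau$.

## 4 Choice of Weights

### 4.1 Frequency Weights Stop at a Cube Root

**Theorem 3.** Let Assumption 1 hold, and define

$$
Q=\frac{2}{3\sqrt3}\big(2\pi t^2k^2q\big)^{1/3}\asymp\big(nq\log^2n\big)^{1/3}.
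$$

For every sequence $B\in\{1,2,\dots,\infty\}$, the frequency weights satisfy

$$
\frac1{q_{\rm eff}}=(1+o_P(1))\Big(\frac1{2Bk}+\frac1Q\Big). \tag{6}
$$

*Proof.* See Appendix C.2. ∎

The first term in (6) is Monte Carlo error. The second comes from reusing one data set and does not depend on $B$. By (3), the excess risk is larger than that of the optimal weights by a factor of at least

$$
(1-o_P(1))\,q/Q,\qquad\text{where } q/Q=n^{(2\gamma-1)/3+o(1)}.
$$

For $\gamma<2$, this excess risk also dominates the cost, of order $1/n$, of estimating the regression coefficient.

### 4.2 The Best Possible Use of the Votes

Call a weighting *selective* if it gives weight zero to every feature with no votes. It may otherwise depend on anything, including the true parameters. Examples are frequency weights, keeping only the most frequently selected member, and averaging the lasso coefficients over subsamples. The *union weights* are $w_j=\mathbf 1\{V_j\ge1\}$.

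**Theorem 4.** Let Assumption 1 hold with $B=n^{O(1)}$, and define

$$
U_B=q\,\mathbb E\Big[1-\exp\big\{-2B\,\Phi(G-\sqrt2\,t)\big\}\Big].
$$

(i) Every selective weighting has $q_{\rm eff}\le(1+o_P(1))U_B$. The union weights have $q_{\rm eff}=(1+o_P(1))U_B$.

(ii) If $B=\theta^{-\alpha+o(1)}$, then $U_B=q\,\theta^{e(\alpha)+o(1)}$, where

$$
e(\alpha)=\begin{cases}1-\alpha,&0\le\alpha\le1/2,\\(\sqrt2-\sqrt\alpha)^2,&1/2\le\alpha\le2,\\0,&\alpha\ge2.\end{cases}
$$

If $\sqrt{2\log B}-\sqrt2\,t\to u\in[-\infty,\infty]$, then $U_B/q\to\Phi(u)$.

(iii) Suppose that $q_0\ge1$ and that the labels within $C$ are permuted uniformly at random. Then every weighting that is a function of the $2B$ selected sets, selective or not, has

$$
q_{\rm eff}\le(1+o_P(1))U_B+O_P(q^2/q_0).
$$

*Proof.* See Appendix C.3. ∎

In this notation, frequency weights have exponent $\max(1-\alpha,2/3)$. They attain the optimal exponent exactly when $\alpha\le1/3$. Beyond that point, it is better by a power of $n$ to record only whether a feature was ever selected.

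Part (ii) also shows that a selective weighting needs $B\ge n^{-o(1)}q^2/n$ to come within a constant factor of the optimal excess risk. This is the square of the number of fits needed to cast $q$ votes.

Simple averaging over $C$ has $q_{\rm eff}=q^2/(q+q_0/\sigma^2)$. So in the setting of part (iii), no function of the votes beats the better of simple averaging and union weights by more than a factor $O_P(1)$.

**Remark.** Faletto and Bien also allow a feature to earn its vote at any penalty in a grid. The resulting $V_j$ lies between the maximum and the sum of the single-penalty counts. For a grid of fixed size whose members satisfy Assumption 1(c), equation (6) therefore holds up to constant factors, and the exponents $e(\alpha)$ are unchanged.

### 4.3 Slightly Smaller Subsamples Remove the Loss

The cube root and the squared cost both arise because two random halves share about half of their observations. A modest reduction in size is enough to remove them.

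**Proposition 5.** Let $m=\lfloor n/\log^3n\rfloor$. Let Assumption 1 hold for this $m$, and define $k$ by (4). Count votes over $B$ independent uniform subsamples of size $m$. If $Bk/q\to\infty$, then the frequency weights have $q_{\rm eff}/q\to1$ in probability. Conversely, for every $B$, every selective weighting has $q_{\rm eff}\le(1+o_P(1))Bk$.

*Proof.* See Appendix C.4. ∎

## 5 Conclusion

In the Gaussian proxy model with equal noise levels and $\gamma>1/2$, frequency weights on half-samples lose a power of $n$ in excess risk. Union weights recover as much of this loss as any selective rule can. Subsamples of size $n/\log^3n$ recover all of it, with far fewer fits.

These results are asymptotic and concern large clusters, so they do not conflict with the simulations of Faletto and Bien, which have at most fifteen proxies. We have not treated unequal noise levels, several latent variables, or cross-validated penalties.

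## A Proof of Theorem 1

We show that the lasso selects, up to a very small error, the proxies whose score exceeds $t$. We then study how each score varies over subsamples. The three lemmas stated here are proved in Appendix B.

A statement holds *with overwhelming probability* (w.o.p.) if, for every $D$, it holds with probability $1-O(n^{-D})$. Its implicit constants and deterministic $o(1)$ terms may depend on $D$, but not on $j$ or $A$. By Markov's inequality, a statement that holds w.o.p. for each fixed $A$ holds, w.o.p., for all but a fraction $n^{-D}$ of the subsamples. When we condition on "the data," we condition on all base vectors.

Appendix A.1 allows any subsample size $m=n^{1-o(1)}$. Put $\delta=\sqrt{\log n/m}$ and $\operatorname{soft}(x,u)=\operatorname{sign}(x)(|x|-u)_+$. We drop the subscript $A$ from norms and inner products. Define

$$
b_*=\beta_Z-\lambda\omega,\qquad r_*=\lambda\omega Z+\sum_{j>q}\{\beta_j-\operatorname{soft}(\beta_j,\lambda)\}X_j+\epsilon,\qquad h=r_*-\frac\lambda\omega Z. \tag{7}
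$$

The number $b_*$ is bounded away from zero. For $j\le q$, let

$$
\psi_{ij}=\frac1\nu\Big\{h_i\xi_{ij}-\frac{\lambda\sigma}{2\omega}(\xi_{ij}^2-1)\Big\},\qquad S_j(I)=\frac1{\sqrt{|I|}}\sum_{i\in I}\psi_{ij},\qquad G_j=S_j([n]). \tag{8}
$$

For each $j$, the $\psi_{ij}$ are i.i.d. with mean zero and variance one. Given $h$, the columns $\psi_{\cdot j}$ are i.i.d. and have independent centered entries.

**Lemma 6.** (a) Fix $I\subseteq[n]$ with $|I|=n^{1-o(1)}$. Then w.o.p.

$$
\mathbb P\{\pm S_1(I)>x\mid h\}=(1+o(1))\bar\Phi(x)\quad\text{uniformly in }x\le\log n.
$$

The same estimate holds without conditioning.

(b) Let $A$ be a uniform half-sample, and fix $D$. Then w.o.p., for all $j\le q$ and $|x|\le\log n$,

$$
\bar\Phi(x+n^{-1/5})-n^{-D}\le\mathbb P\{\sqrt2\,S_j(A)-G_j>x\mid\text{data}\}\le\bar\Phi(x-n^{-1/5})+n^{-D}.
$$

### A.1 Proof of Statement (i)

Fix $A$. Let $b$ minimize (2), and let $r=y-Xb$. We begin with a coarse description of the fit.

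**Lemma 7.** The following hold w.o.p. Every noise feature has $b_j=0$, and every $j>q$ has $b_j=\operatorname{soft}(\beta_j,\lambda)+O(\delta)$. Every proxy has $0\le b_j\le O(\delta)$. Moreover,

$$
\sum_{j\le q}b_j=b_*+O(\delta),\qquad\Big\|\sum_{j\le q}b_jX_j-b_*Z\Big\|=O(\sqrt\delta),\qquad\|r-r_*\|=O(\sqrt\delta).
$$

For a proxy $j$, let $r^{(j)}$ be the residual of the lasso with feature $j$ deleted. Put

$$
d_j=r^{(j)}-r,\qquad v_j=\langle X_j,r^{(j)}\rangle-\lambda\|X_j\|,\qquad\eta=n^{-1/5}.
$$

**Lemma 8.** There is a random variable $T$ such that w.o.p., for all $j\le q$:

(a) If $b_j=0$, then $v_j\le0$. If $b_j>0$, then $\|d_j\|^2/b_j\le v_j\le(1+o(1))\sigma^2b_j$.

(b) $v_j=\sigma\nu m^{-1/2}\{S_j(A)-T+e_j\}$, with $|e_j|\le\eta$.

It remains to locate the common threshold $T$. Define

$$
N(x)=\#\{j\le q:S_j(A)>x\},\qquad F(x)=\sum_{j\le q}(S_j(A)-x)_+,\qquad\kappa=\frac{\sigma b_*\sqrt m}\nu\sim\frac kt.
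$$

Given $h$, the count $N(x)$ is binomial. For $|x-t|\le3$ we have $q\bar\Phi(x)=n^{1/2+o(1)}$. Lemma 6(a), Chernoff's bound on a grid of mesh $1/n$, and monotonicity give w.o.p.

$$
N(x)=(1+o(1))q\bar\Phi(x)\qquad(|x-t|\le3). \tag{9}
$$

Also $\max_jS_j(A)\le\log n$ w.o.p. The part of $F(x)=\int_x^\infty N(u)\,du$ beyond $t+3$ is therefore at most $N(t+3)\log n=o(q\bar\Phi(t+1)/t)$. By Mills' ratio, for each fixed $u$, w.o.p.

$$
F(t+u/t)=(e^{-u}+o(1))\kappa. \tag{10}
$$

*Lower bound on $T$.* Lemmas 7 and 8(a) give $\sum_j(v_j)_+\le(1+o(1))\sigma^2b_*$. By Lemma 8(b), this implies $F(T+\eta)\le(1+o(1))\kappa$. Since $F$ is nonincreasing, (10) gives $T\ge t-o(1/t)$.

A selected proxy has $v_j\ge0$, and so $S_j(A)>t-1$. By (9), at most $n^{2/3}$ features are selected. The same argument applies to the model with $q-1$ proxies. A union bound then shows that w.o.p. every fit with one proxy deleted also selects at most $n^{2/3}$ features.

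*Upper bound on $T$.* It follows that $d_j$ equals $\sigma b_j\xi_j$ plus a combination of at most $3n^{2/3}$ other base vectors. The squared distance from $\xi_j$ to the span of $L$ specified other base vectors has the law of $\chi^2_{m-L}/m$. For fixed $\varepsilon>0$ and $L\le3n^{2/3}$, it is below $1-\varepsilon$ with probability at most $e^{-c_\varepsilon m}$. There are only $\exp\{O(n^{2/3}\log n)\}$ choices of $j$ and of these vectors. So w.o.p.

$$
\|d_j\|^2\ge(1-o(1))\sigma^2b_j^2\qquad(j\le q).
$$

Lemma 8(a) now gives $\sum_j(v_j)_+\ge(1-o(1))\sigma^2b_*$. Hence $F(T-\eta)\ge(1-o(1))\kappa$, and (10) gives $T\le t+o(1/t)$.

We have shown that w.o.p., for a deterministic $\varepsilon_n\to0$,

$$
\{j\le q:S_j(A)>t+\varepsilon_n/t\}\ \subseteq\ \hat S(A)\cap[q]\ \subseteq\ \{j\le q:S_j(A)>t-\varepsilon_n/t\}. \tag{11}
$$

By (9), $|\hat S(A)\cap[q]|=(1+o(1))k$ w.o.p. This count never exceeds $q=n^{O(1)}$, so convergence in $L^1$ follows. Exchangeability gives the selection probability of each proxy. ∎

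### A.2 Proof of Statement (ii)

The claim about the law of the $G_j$ is Lemma 6(a). That lemma also gives $\max_j|G_j|\le\sqrt{2\log q}=O(t)$ with probability tending to one.

Fix $D$. Since (11) holds w.o.p. for all but a fraction $n^{-D}$ of half-samples, Lemma 6(b) gives, for all $j\le q$,

$$
\Phi\{G_j-\sqrt2\,t-o(1/t)\}-2n^{-D}\le\pi_j\le\Phi\{G_j-\sqrt2\,t+o(1/t)\}+2n^{-D}.
$$

The arguments of $\Phi$ are $O(\sqrt{\log n})$, with a constant independent of $D$. On this range $\phi$ is at least a fixed negative power of $n$. For large enough $D$, the additive errors therefore shift the arguments by at most $1/n$. This proves (5).

The multiplicative form follows because $(\log\Phi)'(x)=O(t)$ when $|x|=O(t)$. ∎

## B Proofs of Supporting Results for Theorem 1

### B.1 Proof of Lemma 6

We use the following case of the Cramér-type theorem of Fan et al. (2013). There are absolute constants $c,K>0$ with this property. Let $\zeta_i$ be independent and centered, with $\sum_i\mathbb E\zeta_i^2=1$. Suppose that $0<\Delta\le c$ and that

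$$
|\mathbb E\zeta_i^a|\le\tfrac12a!\,\Delta^{a-2}\,\mathbb E\zeta_i^2\quad\text{for all integers }a\ge3.
$$

Then, for $0\le x\le c/\Delta$,

$$
\Big|\log\frac{\mathbb P(\sum_i\zeta_i>x)}{\bar\Phi(x)}\Big|\le K\{x^3\Delta+(1+x)\Delta|\log\Delta|\}. \tag{12}
$$

(a) By Gaussian hypercontractivity, a polynomial $P$ of degree two in Gaussian variables has $\|P\|_{L^a}\le(a-1)\|P\|_{L^2}$. This applies to $\psi_{i1}$, both given $h$ and unconditionally.

W.o.p., $\max_i|h_i|\le\log n$ and $\operatorname{Var}(S_1(I)\mid h)=1+O(n^{-1/3})$. After normalization, (12) therefore applies with $\Delta=n^{-1/2+o(1)}$. It gives relative error $O(n^{-1/4})$ for $0\le x\le\log n$ and for either sign. Complementation and monotonicity handle $x<0$.

(b) Generate $A$ by drawing a uniform perfect matching $\{i_\ell,i'_\ell\}_{\ell\le n/2}$ of $[n]$, and choosing one index from each pair by an independent fair sign $\chi_\ell$. Then

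$$
\sqrt2\,S_j(A)-G_j=\frac1{\sqrt n}\sum_\ell\chi_\ell(\psi_{i_\ell j}-\psi_{i'_\ell j}).
$$

Fix the matching. The conditional variance $n^{-1}\sum_\ell(\psi_{i_\ell j}-\psi_{i'_\ell j})^2$ is an average of i.i.d. variables with mean one and bounded moments of every order. So w.o.p. it equals $1+O(n^{-1/3})$ for all $j$. Also $\max_{i,j}|\psi_{ij}|\le\log^2n$ w.o.p.

By Markov's inequality, w.o.p. both facts hold for all but a fraction $n^{-D}$ of matchings. For such a matching, apply (12) to the signs. The relative error on $[0,\log n]$ is $O(n^{-1/4})$, which a shift of $x$ by $n^{-1/5}$ absorbs. Symmetry of the signs handles $x<0$. Averaging over matchings completes the proof. ∎

### B.2 Proof of Lemma 7

W.o.p., the Gram matrix of the base vectors is within $O(\delta)$ of the identity in every entry. We work on this event. For two combinations of base vectors whose coefficients have bounded $\ell_1$ norm, the inner product then equals its population value plus $O(\delta)$.

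Let $b^0_j=\beta_Z/q$ for proxies and $b^0_j=\beta_j$ otherwise. Since $1/q=O(\delta)$, we have $\langle X_j,y-Xb^0\rangle=O(\delta)$ for all $j$. Optimality of $b$ and convexity of the loss give

$$
\lambda\sum_j\|X_j\||b_j|\le\lambda\sum_j\|X_j\||b_j^0|+O(\delta)(\|b\|_1+\|b^0\|_1).
$$

As $\lambda/\delta\to\infty$, this yields $\|b\|_1=O(1)$.

Put $a=\beta_Z-\sum_{j\le q}b_j$. Then $\langle X_j,r\rangle$ equals $a-\sigma^2b_j+O(\delta)$ for proxies, and $\beta_j-b_j+O(\delta)$ otherwise. The optimality conditions $\langle X_j,r\rangle\in\lambda\|X_j\|\,\partial|b_j|$ become

$$
b_j=\operatorname{soft}\{\beta_j+O(\delta),\lambda\|X_j\|\}\quad(j>q),
$$

$$
\sigma^2b_j=\operatorname{soft}\{a+O(\delta),\lambda\|X_j\|\}\quad(j\le q). \tag{13}
$$

The first line proves the claims for $j>q$.

The second line gives $\sigma^2b_j=\operatorname{soft}(a,\lambda\omega)+O(\delta)$. Averaging over $j\le q$ and using $\|b\|_1=O(1)$ shows that $\operatorname{soft}(a,\lambda\omega)=O(\delta)$. Thus $|b_j|=O(\delta)$ for every proxy, and $a\le\lambda\omega+O(\delta)$.

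Consequently $\sum_{j\le q}b_j\ge b_*-O(\delta)>0$, so some proxy has a positive coefficient. By (13), this forces $a\ge\lambda\omega-O(\delta)$. Hence $\sum_{j\le q}b_j=b_*+O(\delta)$, and (13) rules out negative proxy coefficients.

Finally,

$$
\Big\|\sum_{j\le q}b_j\xi_j\Big\|^2=\sum_{j\le q}b_j^2+O(\delta)=O(\delta).
$$

This proves the first norm bound. The second follows because only boundedly many $\beta_j$ are nonzero. ∎

### B.3 Proof of Lemma 8

W.o.p., Lemma 7 holds for the full fit and for all $q$ fits with one proxy deleted. Fix $j$. Write $b'$ for the fit without $j$, with $b'_j=0$, and write $d=d_j=X(b-b')$.

For $l\ne j$, monotonicity of the subdifferential gives $(b_l-b'_l)\langle X_l,d\rangle\le0$. Summing over all features,

$$
\|d\|^2\le b_j\langle X_j,d\rangle. \tag{14}
$$

Next we show that $d$ is almost orthogonal to $Z$. For a proxy $l\ne j$, the optimality conditions give $\langle X_l,d\rangle\le0$ if $b_l>0$, and $\langle X_l,d\rangle\ge0$ if $b'_l>0$. Therefore

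$$
\Big\langle\sum_{l\le q,\,l\ne j}b_lX_l,\ d\Big\rangle\le0\le\Big\langle\sum_{l\le q,\,l\ne j}b'_lX_l,\ d\Big\rangle.
$$

By Lemma 7, both sums are within $O(\sqrt\delta)$ of $b_*Z$ in norm. Hence

$$
|\langle Z,d\rangle|=O(\sqrt\delta)\,\|d\|. \tag{15}
$$

Since $X_j=Z+\sigma\xi_j$, it follows that $\langle X_j,d\rangle\le(\sigma+o(1))\|d\|$. With (14), this gives

$$
\|d\|\le(\sigma+o(1))b_j=O(\delta). \tag{16}
$$

If $b_j=0$, then $d=0$, and optimality gives $v_j\le0$. If $b_j>0$, then $v_j=\langle X_j,d\rangle$. Part (a) now follows from (14) and (16).

For part (b), we expand each term of

$$
v_j=\langle Z,r^{(j)}\rangle+\sigma\langle\xi_j,r^{(j)}\rangle-\lambda\|X_j\|.
$$

By (15) and (16), $\langle Z,r^{(j)}\rangle=\langle Z,r\rangle+O(\delta^{3/2})$.

The vector $r^{(j)}-r_*$ is independent of $\xi_j$. A Gaussian tail bound and Lemma 7 therefore give, w.o.p. for all $j$,

$$
\langle\xi_j,r^{(j)}-r_*\rangle=O(\delta)\,\|r^{(j)}-r_*\|=O(\delta^{3/2}).
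$$

Lastly, Taylor expansion gives

$$
\|X_j\|=\omega+\frac{\|Z\|^2-1+2\sigma\langle Z,\xi_j\rangle+\sigma^2(\|\xi_j\|^2-1)}{2\omega}+O(\delta^2).
$$

The leading terms that depend on $j$ sum to $\sigma\nu m^{-1/2}S_j(A)$. Define $T$ so that the other leading terms sum to $-\sigma\nu m^{-1/2}T$. Then $e_j=O(\sqrt m\,\delta^{3/2})=n^{-1/4+o(1)}$, which proves (b). ∎

## C Other Results

Write $s=\sqrt2\,t$ and $f(x)=\Phi(x-s)$, so that $\mathbb Ef(G)=\theta$. We will use the following law of large numbers.

**Lemma 9.** If $g_n:\mathbb R\to[0,1]$ is nondecreasing and $q\,\mathbb Eg_n(G)\to\infty$, then

$$
\sum_{j\le q}g_n(G_j)=(1+o_P(1))\,q\,\mathbb Eg_n(G).
$$

*Proof.* The superlevel sets of $g_n$ are half-lines. Integrating Lemma 6(a) over the levels gives, w.o.p.,

$$
\mathbb E[g_n(G_1)\mid h]=(1+o(1))\mathbb Eg_n(G)+O(\bar\Phi(\log n)).
$$

We have $q\bar\Phi(\log n)\to0$. Given $h$, the variance of the sum is at most its mean, so Chebyshev's inequality applies. ∎

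### C.1 Proof of Corollary 2

(i) Mills' ratio gives $\bar\Phi(s)\sim\sqrt\pi\,t\theta^2$, and hence $q\bar\Phi(s+z)\sim\mu_n$.

Fix $\varepsilon>0$. By (5), with probability tending to one, $K_\tau$ lies between the two counts $\#\{j:G_j>s+z\pm\varepsilon/t\}$. Given $h$, these are binomial with means $(1+o_P(1))e^{\mp\sqrt2\varepsilon}\mu_n$. Apply the Poisson limit theorem or Chebyshev's inequality, and then let $\varepsilon\to0$.

(ii) If $\gamma<1$, part (i) shows that $\max_{j\le q}\pi_j\to1$ in probability. For a maximizing index $j^*$,

$$
\mathbb E[1-\hat\Pi_B(j^*)]=\mathbb E[1-\pi_{j^*}]\to0.
$$

So $j^*$ is kept with probability tending to one.

For $\gamma>1$ we use the argument of Shah and Samworth (2013a). A proxy that is kept must be selected on both halves in at least a fraction $2\tau-1$ of the pairs. The two halves are independent. By Markov's inequality, the expected number of proxies kept is at most $(1+o(1))q\theta^2/(2\tau-1)\to0$.

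The last assertion follows from Lemma 7. ∎

### C.2 Proof of Theorem 3

*Step 1: a Gaussian integral.* Let $J(x)=x^2/2+(s-x)_+^2$, so that $\phi(x)f(x)^2\le e^{-J(x)}$. The function $J$ is $1$-strongly convex, with minimum $s^2/3$ at $2s/3$. The region $|x-2s/3|>\sqrt s$ therefore contributes $O(e^{-s^2/3-s/2})$ to $\mathbb Ef(G)^2$.

On the remaining region, $f(x)\sim3\phi(s-x)/s$ uniformly, and $J(x)=s^2/3+\frac32(x-2s/3)^2$. Integrating gives

$$
\mathbb Ef(G)^2\sim\frac{3\sqrt3}{2\pi s^2}e^{-s^2/3}. \tag{17}
$$

Since $e^{-t^2/2}\sim\sqrt{2\pi}\,t\theta$, this says that $q\,\mathbb Ef(G)^2\sim k^2/Q$.

*Step 2: the sum of squares.* Put $x_n=\sqrt{2\log q}$ and

$$
g_n(x)=f(\min(x,x_n))^2/f(x_n)^2.
$$

With probability tending to one, no $G_j$ exceeds $x_n$. Also $x_n\ge t=s/\sqrt2$, and $1/\sqrt2>2/3$. So truncation at $x_n$ does not affect (17).

Since $f(x_n)^2/q\le e^{-J(x_n)}$, strong convexity gives, for a constant $c>0$,

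$$
q\,\mathbb Eg_n(G)\ge cs^{-2}\exp\{(x_n-2s/3)^2/2\}\to\infty.
$$

Lemma 9 and Theorem 1 now yield

$$
M:=\sum_{j\le q}\pi_j^2=(1+o_P(1))\,k^2/Q,\qquad\sum_{j\le q}\pi_j=(1+o_P(1))\,k. \tag{18}
$$

In particular, $M/k\to0$ in probability.

By Lemma 7, $\sum_{j\in C_0}\pi_j$ and $\sum_{j\in C_0}V_j/B$ have expectation $O(n^{-D})$ for every $D$. As $k^2/Q$ is at least a fixed power of $1/n$, the noise features are negligible in $q_{\rm eff}$. Thus (18) proves the case $B=\infty$.

*Step 3: finite $B$.* Let $W_\ell\in\{0,1,2\}^q$ record the proxies' votes from pair $\ell$. By Theorem 1(i), $\|W_\ell\|_1/(2k)\to1$ in $L^1$. The expected number of entries equal to $2$ is $(1+o(1))q\theta^2=o(k)$. Hence

$$
\sum_{j\le q}V_j=(1+o_P(1))2Bk,\qquad\sum_\ell\|W_\ell\|_2^2=(1+o_P(1))2Bk. \tag{19}
$$

It remains to treat $\Xi=\sum_{\ell\ne\ell'}W_\ell^\top W_{\ell'}$. Condition on the data, and write $\boldsymbol\pi=(\pi_j)_{j\le q}$. The $W_\ell$ are then i.i.d. with mean $2\boldsymbol\pi$, so $\Xi$ has mean $4B(B-1)M$. The variance formula for U-statistics gives

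$$
\operatorname{Var}\Xi\le4B^3\,\mathbb E(2\boldsymbol\pi^\top W_1)^2+2B^2\,\mathbb E(W_1^\top W_2)^2.
$$

Both quantities being squared are nonnegative and have mean $4M$. W.o.p., we have $\|W_\ell\|_2^2\le8k$ outside an event of conditional probability $O(n^{-D})$, whose contribution is negligible for large $D$. Off that event, the two quantities are $O(\sqrt{kM})$ and $O(k)$, respectively. Therefore

$$
\operatorname{Var}\Xi=O\big(B^3M\sqrt{kM}+B^2kM\big)=O\big(\sqrt{M/k}\big)\,(Bk+B^2M)^2.
$$

Chebyshev's inequality and (19) give

$$
\sum_{j\le q}V_j^2=(1+o_P(1))(2Bk+4B^2M).
$$

Dividing by $(\sum_{j\le q}V_j)^2$ and using (18) proves (6). ∎

### C.3 Proof of Theorem 4

(i) Let $U$ be the number of proxies with at least one vote. By Cauchy–Schwarz, every selective weighting has $q_{\rm eff}\le U$. Since $B=n^{O(1)}$, Lemma 7 shows that w.o.p. no noise feature receives a vote. The union weights then have $q_{\rm eff}=U$. So we must show that $U/U_B\to1$ in probability. Passing to subsequences, we may assume that $B$ is fixed or tends to infinity.

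For fixed $B$, equations (6) and (19) give $U=(1+o_P(1))2Bk$. Also $U_B\sim2Bk$, because $\mathbb Ef(G)^2=o(\theta)$.

Now let $B\to\infty$. By the fixed case and monotonicity in $B$, we have $U_B/k\to\infty$. Let $\rho_j$ be the conditional probability that one pair gives proxy $j$ a vote. Then

$$
\mathbb E[U\mid\text{data}]=\sum_{j\le q}\{1-(1-\rho_j)^B\}.
$$

The number of proxies with $G_j>0.9s$ is $O_P(q\bar\Phi(0.9s))=o_P(k)$, so we may ignore them. Every other proxy has

$$
S_j(A)+S_j(A^c)=\sqrt2\,G_j\le1.8t.
$$

Such a proxy cannot be selected on both halves when (11) holds for both. Theorem 1 therefore gives, uniformly over these proxies,

$$
-\log(1-\rho_j)=(1+o_P(1))\,2f(G_j).
$$

The concave map $x\mapsto1-e^{-Bx}$ does not enlarge relative errors. Lemma 9 then gives $\mathbb E[U\mid\text{data}]=(1+o_P(1))U_B$.

Let $L_\ell$ count the proxies whose only votes come from pair $\ell$. Removing that pair lowers $U$ by $L_\ell$, and $\sum_\ell L_\ell\le U$. W.o.p., $L_\ell\le4k$ outside an event of conditional probability $O(n^{-D})$. The Efron–Stein inequality gives

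$$
\operatorname{Var}(U\mid\text{data})\le\sum_\ell\mathbb E[L_\ell^2\mid\text{data}]\le4k\,\mathbb E[U\mid\text{data}]+O(Bq^2n^{-D}).
$$

For large $D$, this is $o_P(U_B^2)$, which proves (i).

(ii) We have $1-e^{-x}\asymp\min(1,x)$ and $\log\theta\sim-t^2/2$. Substituting $G=xt$, Laplace's method gives

$$
\frac{\log(U_B/q)}{\log\theta}\to\min_{x\in\mathbb R}\Big\{x^2+\big((\sqrt2-x)_+^2-\alpha\big)_+\Big\}.
$$

The objective is convex. In the three ranges of $\alpha$, its minimizers are $1/\sqrt2$, $\sqrt2-\sqrt\alpha$ and $0$, respectively. The minimum is $e(\alpha)$.

For the last claim, fix $x$. Then

$$
\log\{Bf(x)\}=\tfrac12\big(\sqrt{2\log B}-s+x\big)\big(\sqrt{2\log B}+s-x\big)+O(\log s).
$$

This tends to $+\infty$ if $x>-u$, and to $-\infty$ if $x<-u$. Dominated convergence gives $U_B/q\to\Phi(u)$.

(iii) Condition on the unpermuted data, the subsamples, and the labels of the features that received a vote. This fixes $w$ and the set $R\subseteq C$ of labels without votes. W.o.p., $|R|\ge q_0$. The proxy labels in $R$ form a uniform subset $P$ of a fixed size at most $q$. Thus

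$$
\mathbb E\Big(\sum_{j\in P}w_j\Big)^2\le\frac q{|R|}\|w_R\|_2^2+\frac{q^2}{|R|^2}\|w_R\|_1^2\le\frac{2q^2}{q_0}\|w_R\|_2^2.
$$

Split the sums defining $q_{\rm eff}$ between $R$ and its complement. Cauchy–Schwarz gives

$$
q_{\rm eff}(w)\le U+\max(1,\sigma^2)\frac{(\sum_{j\in P}w_j)^2}{\|w_R\|_2^2}.
$$

Markov's inequality and part (i) complete the proof. ∎

### C.4 Proof of Proposition 5

The results of Appendix A.1 apply with the present $m$. They give $\sum_{j\le q}V_j=(1+o_P(1))Bk$. This bounds the number of proxies with a vote, and so proves the converse.

Let $A,A'$ be independent subsamples. By the hypergeometric Chernoff bound, w.o.p. $|A\cap A'|$ is within a factor two of $m^2/n$. By Lemma 6(a), the overlap then contributes w.o.p.

$$
O\big(\sqrt{m\log n/n}\big)=O(1/\log n)=o(1/t)
$$

to each of $S_1(A)$ and $S_1(A')$.

By (11), selecting proxy $1$ on both subsamples therefore requires, outside an event of probability $O(n^{-D})$, that $S_1(A\setminus A')$ and $S_1(A'\setminus A)$ both exceed $t-o(1/t)$. Given the subsamples, these two variables are independent. Lemma 6(a) gives

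$$
\mathbb P\{1\in\hat S(A)\cap\hat S(A')\}\le(1+o(1))\theta^2.
$$

It follows that

$$
\mathbb E\sum_{j\le q}V_j^2\le(1+o(1))(Bk+B^2k^2/q).
$$

Put $H=q\sum_{j\le q}V_j^2/(Bk)^2$. If $Bk/q\to\infty$, then $\mathbb EH\le1+o(1)$. On the other hand, Cauchy–Schwarz gives $H\ge1-o_P(1)$. Since $H\ge0$, these bounds force $H\to1$ in probability. The noise features are negligible as in Appendix C.2, and so $q_{\rm eff}/q\to1$ in probability. ∎
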